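# A short proof of the Hordijk–Tijms limit theorem for the minimal total expected cost in denumerable state dynamic programming

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Let $v_n$ be the minimal $n$-stage expected cost in a dynamic programming model with denumerably many states and finite decision sets. Suppose that the average cost optimality equation has a solution $(g,v)$ with $v_1-v$ bounded. Hordijk and Tijms showed that $v_n-ng-v$ converges pointwise under recurrence and aperiodicity conditions, and that the limit is constant under a further unichain condition. We give a short proof of both statements under their original assumptions. The main step is the expansion of a square, and even the convergence theorem for Markov chains is not needed.

## 1. *Introduction.*

The subject of this paper is the main theorem of A. Hordijk and H.C. Tijms [6, theorem 2], from which they derived a conjecture of Iglehart in inventory theory. A journal version of the theorem, with P.J. Schweitzer, appeared in [5]. The finite state problem goes back to E. Lanery [8] and Schweitzer; see [13] and [1]. Convergence results for denumerable models under other hypotheses can be found in [4] and [14].

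The proof in [6] has three substantial parts.

1. On a positive recurrent class, two limit points are extracted by diagonalization. They are compared by means of the convergence theorem for Markov chains and a uniform tail estimate.
2. For the remaining states, optimality inequalities are derived for both the lower and the upper limit, again by diagonalization. They are then averaged with a Cesàro limit matrix.
3. The limit is shown to be constant by a separate uniqueness theorem for the optimality equation.

We replace the first part by a single inequality, (2) below, which says that the mean square of the error decreases by at least the mean square of its increments. In the second part we need only the lower limit, and no limit matrix. The third part reduces to the two-sided bound (7). No subsequence is extracted anywhere. From Markov chain theory we use only the stationary distribution of a positive recurrent class and the eventual positivity of the transition probabilities in an aperiodic class.

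Several ingredients are borrowed. The recursion (3) and its bound are in [6]. So are the choice of a policy that is minimizing for the lower limit and the modification of that policy off its recurrent states; [6] credits this line of argument to Schweitzer. Proving the Markov chain convergence theorem with a monotone functional is an idea of A. Rényi [11] and D.G. Kendall [7], who used entropy. A weighted $L^2$ norm has been applied to value iteration in [9].

Closest to our lemma is the work of A. Arapostathis and V.S. Borkar [2, 3]. In other models they view the error along a stationary optimal process as a reverse submartingale and apply the martingale convergence theorem. In that language (2) is the familiar bound on the squared increments of a non-negative submartingale. Our observation is that on a denumerable class this bound already gives convergence, with no martingale or ergodic theorem.

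Section 2 contains the model, the assumptions and the result. The complete proof is in the appendix.

## 2. *The limit theorem for the minimal total expected cost.*

The state space $I$ is denumerable, and each state $i$ has a finite non-empty set $A(i)$ of decisions. Decision $a$ in state $i$ costs $c(i,a)\ge 0$ and leads to state $j$ with probability $p_{ij}(a)$. A policy $R$ may depend on the whole past. A stationary policy $f$ always takes decision $f(i)$ in state $i$, and so defines a Markov chain with matrix $P_f=(p_{ij}(f(i)))$.

With $X_t$ and $\Delta_t$ the state and decision at time $t$, put

$$\phi(i,R)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n E_R\{c(X_t,\Delta_t)\mid X_1=i\}. \tag{2.1}$$

A policy is *average cost optimal* if it minimizes $\phi(i,\cdot)$ for every $i$. The five assumptions below are those of [6], with the same numbering.

**Assumption 1.** *There are a real number $g$ and a real function $v$ on $I$ such that all series $\sum_j p_{ij}(a)v(j)$ converge absolutely,*

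$$v(i)=\min_{a\in A(i)}\Big\{c(i,a)-g+\sum_{j}p_{ij}(a)v(j)\Big\}\qquad\text{for all } i\in I, \tag{2.2}$$

*and*

$$\lim_{n\to\infty}\frac1n E_R\{v(X_n)\mid X_1=i\}=0\qquad\text{for all } i \text{ and } R. \tag{2.3}$$

Write $F_{opt}$ for the set of stationary policies that attain the minimum in (2.2) in every state.

**Assumption 2.** *Under any stationary policy, and from any initial state, the chain almost surely enters its set of positive recurrent states.*

**Assumption 3.** *Under a policy in $F_{opt}$, all positive recurrent states are aperiodic.*

**Assumption 4.** *Under an average cost optimal stationary policy, any two non-empty closed sets of states intersect.*

Let $v_0$ be a real function on $I$ for which the sums $\sum_j p_{ij}(a)v_0(j)$ are finite and have a common lower bound. The minimal $n$-stage expected costs with terminal cost $v_0$ are given by

$$v_n(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_j p_{ij}(a)v_{n-1}(j)\Big\}\qquad\text{for } i\in I,\ n\ge1. \tag{2.4}$$

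**Assumption 5.** $\sup_i|v_1(i)-v(i)|<\infty$.

The theorem of [6] states that assumptions 1, 2, 3 and 5 imply

$$\lim_{n\to\infty}\{v_n(i)-ng-v(i)\}\ \text{ exists for all } i\in I \text{ and is bounded in } i, \tag{2.5}$$

and that assumptions 1–5 imply, for some real constant $\gamma$,

$$\lim_{n\to\infty}\{v_n(i)-ng\}=v(i)+\gamma\qquad\text{for all } i\in I. \tag{2.6}$$

*Remark 2.1.* To apply assumption 4 we need, as does [6], the standard fact that every policy in $F_{opt}$ is average cost optimal (S.M. Ross [12]). We recall the reason. By (2.4), $v_1$ is bounded below, and by assumption 5 so is $v$. Hence (2.2) may be iterated under any policy $R$, which gives

$$v(i)+ng\le \sum_{t=1}^nE_R\{c(X_t,\Delta_t)\mid X_1=i\}+E_R\{v(X_{n+1})\mid X_1=i\},$$

with equality if $R\in F_{opt}$. Dividing by $n$ and using (2.3), we get $\phi(i,R)\ge g$, again with equality if $R\in F_{opt}$.

## Appendix.

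Inequalities and limits of functions are meant pointwise. For a stochastic matrix $P=(p_{ij})$ we write $Px(i)=\sum_jp_{ij}x(j)$ and $P^s=(p^{(s)}_{ij})$. We use two elementary facts about a Markov chain [10, sections 1.5, 1.7 and 1.8].

* Its positive recurrent states form disjoint closed irreducible classes. Each class has a stationary distribution $\pi$, and $\pi_i>0$ throughout the class.
* If $i$ and $j$ lie in the same aperiodic class, then $p^{(s)}_{ij}>0$ for all large $s$.

Since the set $D$ of positive recurrent states is closed, a chain that enters $D$ almost surely from every state satisfies

$$\lim_{k\to\infty}\sum_{j\notin D}p^{(k)}_{ij}=0\qquad\text{for all } i. \tag{1}$$

**Lemma.** *Let $P$ be the matrix of an irreducible, aperiodic, positive recurrent chain. Let $x_1,x_2,\dots$ be uniformly bounded non-negative functions with $x_{n+1}\le Px_n$ for all $n$. Then $x_n$ converges to a constant function.*

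*Proof.* Let $\pi$ be the stationary distribution and put $q_n=\sum_i\pi_ix_n(i)^2$. For $s\ge1$ we have $\pi P^s=\pi$ and $0\le x_{n+s}\le P^sx_n$. Expanding the square therefore gives

$$\begin{aligned}\sum_{i,j}\pi_i\,p^{(s)}_{ij}\{x_{n+s}(i)-x_n(j)\}^2&=q_{n+s}-2\sum_i\pi_i\,x_{n+s}(i)\,P^sx_n(i)+q_n\\&\le q_n-q_{n+s}.\end{aligned} \tag{2}$$

Thus $q_n$ decreases to a limit $q\ge0$, and the right-hand side of (2) tends to $0$ as $n\to\infty$. It follows that $x_{n+s}(i)-x_n(j)\to0$ whenever $p^{(s)}_{ij}>0$.

Given $i$ and $j$, choose $s$ with $p^{(s)}_{ii}>0$ and $p^{(s)}_{ij}>0$. Subtracting the two resulting relations, we get $x_n(i)-x_n(j)\to0$. By bounded convergence,

$$x_n(i)^2-q_n=\sum_j\pi_j\{x_n(i)^2-x_n(j)^2\}\to0 .$$

Hence $x_n(i)\to\sqrt q$ for every $i$. ∎

**Theorem** (Hordijk and Tijms).

*(a) Assumptions 1, 2, 3 and 5 imply (2.5).*

*(b) Assumptions 1–5 imply (2.6).*

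*Proof.* (a) Put $e_n=v_n-ng-v$ and

$$b(i,a)=c(i,a)-g+\sum_jp_{ij}(a)v(j)-v(i).$$

For a stationary policy $f$, write $b_f(i)=b(i,f(i))$. By (2.2), $\min_ab(i,a)=0$ for every $i$, and $f\in F_{opt}$ if and only if $b_f=0$.

Adding a constant to $v$ affects neither the assumptions nor the assertions. By assumption 5 we may therefore suppose that $0\le e_1\le N$ for some constant $N$. From (2.4) and $\min_ab(i,a)=0$ we obtain, by induction on $n\ge1$,

$$0\le e_n\le N\qquad\text{and}\qquad e_{n+1}(i)=\min_{a\in A(i)}\Big\{b(i,a)+\sum_jp_{ij}(a)e_n(j)\Big\}. \tag{3}$$

Let $m=\liminf_ne_n$, so that $0\le m\le N$. We shall show that $e_n\to m$. A lower limit commutes with a minimum over a finite set, so (3) and Fatou's lemma give $m(i)\ge\min_a\{b(i,a)+\sum_jp_{ij}(a)m(j)\}$. Let $f(i)$ attain this minimum. Then

$$m\ge b_f+P_fm\qquad\text{and}\qquad e_{n+1}\le b_f+P_fe_n, \tag{4}$$

where the second inequality comes from (3). Let $D$ be the set of positive recurrent states of $P_f$.

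*States in $D$.* Let $K\subseteq D$ be a class, with stationary distribution $\pi$. Summing the first inequality of (4) against $\pi$ gives $\sum_{i\in K}\pi_ib_f(i)\le0$. Since $b_f\ge0$, it vanishes on $K$, and hence on all of $D$.

We can therefore choose $h\in F_{opt}$ with $h=f$ on $D$. Each class $K\subseteq D$ is closed, so it is also a positive recurrent class of $P_h$, and it is aperiodic by assumption 3. On $K$ the second inequality of (4) reads $e_{n+1}\le P_fe_n$. The lemma now shows that

$$e_n\to m\ \text{ on } D,\quad\text{and } m \text{ is constant on each class in } D. \tag{5}$$

*Arbitrary states.* Subtracting the inequalities in (4) gives $e_{n+1}-m\le P_f(e_n-m)$, and so $e_{n+k}-m\le P_f^k(e_n-m)$ for all $k\ge1$. Fix $k$ and let $n\to\infty$. On $D$ use (5) and bounded convergence, and off $D$ use $e_n-m\le N$. This gives

$$\limsup_{n\to\infty}e_n(i)-m(i)\le N\sum_{j\notin D}(P_f^k)_{ij}\qquad\text{for all } i\in I. \tag{6}$$

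By assumption 2 and (1), the right-hand side tends to $0$ as $k\to\infty$. Hence $e_n\to m$ on $I$, which proves (a).

(b) The policy $h$ is average cost optimal by remark 2.1, so assumption 4 allows $P_h$ only one positive recurrent class. The set $D$ is a union of such classes, and it is non-empty by assumption 2. Hence $D$ is the only positive recurrent class of both $P_f$ and $P_h$. By (5), $m$ equals a constant $\gamma$ on $D$.

From (4) we have $P_fm\le m$. From (3) and $b_h=0$ we have $e_{n+1}\le P_he_n$, and in the limit $m\le P_hm$. Therefore

$$P_f^km\le m\le P_h^km\qquad\text{for all } k\ge1. \tag{7}$$

By assumption 2, both matrices satisfy (1) with the same set $D$. As $m$ is bounded and equals $\gamma$ on $D$, both outer terms of (7) tend to $\gamma$. Thus $m=\gamma$ on $I$. ∎

*Remark 1.* The convergence theorem for an irreducible, aperiodic, positive recurrent chain, which is an ingredient of the proof in [6], is here a consequence. Taking $x_n(i)=p^{(n)}_{ij}$ in the lemma gives a constant limit, and this limit is $\pi_j$ because $\sum_i\pi_ix_n(i)=\pi_j$ for all $n$.
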